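# THE ROW AND COLUMN ALGORITHM FOR ISOTONIC REGRESSION ON RANDOM TABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm of Dykstra and Robertson computes the isotonic regression of a two-way table by smoothing rows and columns in turn. We find its rate of convergence on random data, for weights of bounded ratio and independent sub-Gaussian errors of comparable variances. On a square table of $N$ entries with mean zero, $N$ cycles are necessary and sufficient, up to logarithmic factors, to make the error smaller in norm than the solution itself. Over bounded isotonic means, the maximum risk after $n$ cycles has exact order $(Nn)^{-1/3}$ until $n$ is within logarithmic factors of $\sqrt N$. Nesterov's acceleration replaces $n$ by $n^2$ in both results.

AMS Classification Numbers: 62G08, 65K05, 90C25.

Key Words and Phrases: Isotonic regression, Dykstra's algorithm, average case lower bounds, early stopping, dual cones.

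## 1. INTRODUCTION.

A standard way to fit a table which is nondecreasing in each of two variables is the algorithm of Dykstra and Robertson (1981, 1982). It was programmed by Bril, Dykstra, Pillers and Robertson (1984) and is the prototype of the projection method of Dykstra (1983). Each cycle smooths all rows and then all columns, at a cost proportional to the number $N$ of cells. The 1981 report proves convergence and tries the method on a 20 by 20 table of random numbers, where four significant digits took 400 iterations. It suggests that the total cost is essentially linear in $N$. Whether this is so depends on how the number of cycles grows with the table.

The rates that we know of are worst case statements. Deutsch and Hundal (1994) proved geometric convergence of Dykstra's method for half-spaces. Nishihara, Jegelka and Jordan (2014) bounded the geometric rate of a related method for submodular minimization from both sides; their lower bound uses a specially constructed problem and starting point. Park (2026) characterized the contraction factor of one cycle, maximized over all data and starting points. Chambolle and Pock (2015) observed that with two sets the method is a proximal gradient method. It follows that the squared error is $O(1/n)$, and that the extrapolation of Nesterov, in the form given by Beck and Teboulle (2009), improves this to $O(1/n^2)$. None of these results gives a lower bound for a typical table.

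The statistical theory has concentrated on the limit of the iteration. For normal errors, Chatterjee, Guntuboyina and Sen (2018) showed that the least squares fit attains the minimax risk $N^{-1/2}$ over bounded isotonic means, and the risk $N^{-1}$ at a constant mean, both up to logarithmic factors. A user of the algorithm needs to know when the iterates acquire these properties.

In this paper we answer both questions, for weights of bounded ratio and independent sub-Gaussian errors of comparable variances. Consider a large square table with mean zero. For $n\le N/(\log N)^{17}$, the expected squared distance from the $n$th iterate to the solution has exact order

$$\sqrt{N/n}\;\log (N/n),$$

while the expected squared norm of the solution is only $O((\log N)^8)$. Thus $N^{2-o(1)}$ operations pass before the entries all have one correct significant digit. Up to the factor $N^{o(1)}$, this is the worst case cost of the exact algorithm of Spouge, Wan and Wilbur (2003). We also find the order of the maximum risk of the iterates, and we obtain both results for the accelerated algorithm as well. Table 1 summarizes the conclusions.

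**TABLE 1.** Cycles necessary and sufficient on a square table, up to powers of $\log N$

| Goal | Original | Accelerated |
|---|---|---|
| Error smaller than the solution, for data with mean zero | $N$ | $N^{1/2}$ |
| Maximum risk within logarithmic factors of $N^{-1/2}$ | $N^{1/2}$ | $N^{1/4}$ |

The lower bounds rest on one observation. The column increments grow too slowly to cancel the fine fluctuations of the noise, so the row increments must cancel them. Row increments can only move mass toward the upper end of a row, and in doing so they create a false trend which is common to all the rows. Section 2 collects the facts about cones and noise that we need. The theorems are proved in Section 3, and Section 4 discusses their scope.

## 2. SOME PRELIMINARIES.

A table is an array $F=(f_{ij})$, $1\le i\le a$, $1\le j\le b$, with $a,b\ge2$. We put $N=ab$ and $L=\log N$. As in Dykstra and Robertson (1981), $i$ varies along a row and $j$ along a column. A constant $\kappa\ge1$ is fixed throughout, and the weights satisfy $1\le w_{ij}\le\kappa$. We write

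$$(F,U)=\sum_{i,j}f_{ij}u_{ij}w_{ij},\qquad \|F\|^2=(F,F),$$

and use $|\cdot|$ for the unweighted Euclidean norm, and for the number of points in an interval. The constants implied by $\lesssim$ and $\gtrsim$ depend only on $\kappa$.

Let $K_r$ and $K_c$ be the cones of tables with nondecreasing rows and with nondecreasing columns, and let $P_r$ and $P_c$ be the projections onto them. The isotonic regression $G^*$ of $G$ is its projection onto $K=K_r\cap K_c$. It satisfies

$$(G-G^*,G^*)=0,\qquad (G-G^*,U)\le0\quad\text{for } U\in K.\tag{2.1}$$

Let $D_r=\{R:(R,U)\ge0\text{ for all }U\in K_r\}$, and define $D_c$ similarly. Conversely, $K_r$ consists of the tables having a nonnegative inner product with every member of $D_r$. The projection $X=P_rF$ is characterized by

$$X\in K_r,\qquad X-F\in D_r,\qquad (X-F,X)=0,\tag{2.2}$$

and the same statements hold for columns (cf. Barlow and Brunk (1972)).

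For $R\in D_r$ put $\varphi_{ij}=-\sum_{i'\le i}w_{i'j}r_{i'j}$. Testing against step functions and summing by parts gives

$$\varphi_{ij}\ge0,\qquad \varphi_{0j}=\varphi_{aj}=0,\qquad (R,U)=\sum_j\sum_{i<a}\varphi_{ij}(u_{i+1,j}-u_{ij}).\tag{2.3}$$

Likewise, every column of a table in $D_c$ has weighted sum zero.

The data are $G=\Theta+\Xi$, where $\Theta\in K$ is fixed and the errors $\xi_{ij}$ are independent, with

$$E\xi_{ij}=0,\qquad E\xi_{ij}^2\ge1/\kappa,\qquad E\exp(\xi_{ij}^2/\kappa)\le2.\tag{2.4}$$

Normal errors and centered uniform errors are included. The usual moment bound for sub-Gaussian sums, together with Hölder's inequality, gives a constant $c_0=c_0(\kappa)>0$ such that

$$E(\Xi,U)^6\lesssim1,\qquad E|(\Xi,U)|\ge2c_0\qquad\text{for every fixed $U$ with } |U|=1.\tag{2.5}$$

Finally, let $\omega=\sup\{(\Xi,U):U\in K,\ \|U\|\le1\}$. This is the norm of the isotonic regression of $\Xi$, and

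$$E\omega^2\lesssim L^8.\tag{2.6}$$

For unit weights and standard normal errors, (2.6) is the case of mean zero in Theorem 2.1 of Chatterjee, Guntuboyina and Sen (2018). The general case follows from Talagrand's comparison inequality (see Section 8.6 of Vershynin (2018)). That inequality says that if $\mathcal T$ is a subset of the Euclidean unit ball containing $0$, and $\gamma$ is a standard normal table, then for $t>0$

$$\sup_{U\in\mathcal T}\sum w_{ij}\xi_{ij}u_{ij}\lesssim E\sup_{U\in\mathcal T}\sum\gamma_{ij}u_{ij}+t$$

with probability at least $1-2e^{-t^2}$. One takes $\mathcal T=\{U\in K:|U|\le1\}$.

## 3. THE RATE OF THE ALGORITHM.

Starting from $C^{(0)}=B^{(1)}=0$, the $n$th cycle proceeds as follows.

1. Smooth the rows of $G+B^{(n)}$. This defines the row increments $R^{(n)}\in D_r$ by
$$\hat G^{(n)}=P_r(G+B^{(n)})=G+B^{(n)}+R^{(n)}.$$

2. Smooth the columns of $G+R^{(n)}$. This defines the column increments $C^{(n)}\in D_c$ by
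$$\tilde G^{(n)}=P_c(G+R^{(n)})=G+R^{(n)}+C^{(n)}.$$

3. In the *original* algorithm, put $B^{(n+1)}=C^{(n)}$. In the *accelerated* algorithm, put
$$B^{(n+1)}=C^{(n)}+\frac{t_n-1}{t_{n+1}}\,(C^{(n)}-C^{(n-1)}),$$
where $t_0=0$ and $t_n\ge1$ solves $t_n^2-t_n=t_{n-1}^2$.

To treat both versions at once, let $\tau=n$ for the original algorithm and $\tau=t_n^2$ for the accelerated one. In the second case $n^2/4\le\tau\le n^2$.

Our first theorem concerns a table of random numbers. Adding a constant to $G$ adds it to $G^*$ and to every iterate, so we take the common mean to be zero.

**Theorem 3.1.** *Assume $1\le w_{ij}\le\kappa$, (2.4), and $\Theta=0$. For $\tau\le a^2$ put*

$$\sigma^2=\frac b{\sqrt\tau}\,\log\frac{ea}{\sqrt\tau}.$$

*(i) For every $n$ we have $E\|\tilde G^{(n)}-G^*\|^2\lesssim N/\tau$. If $\tau\le a^2$, then also $E\|\tilde G^{(n)}-G^*\|^2\lesssim\sigma^2+L^8$.*

*(ii) For every $\delta\in(0,1)$ there is a constant $A=A(\kappa,\delta)$ such that, if $a\ge A\sqrt\tau$ and $\sigma^2\ge AL^8$, then*

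$$P\{\|\tilde G^{(n)}-G^*\|^2\ge\sigma^2/A\}\ge1-\delta.$$

**Proof.** We allow an arbitrary $\Theta\in K$ up to and including (3.8), since these inequalities will be used again. For $R\in D_r$ and $C\in D_c$ define

$$J(R,C)=\|\Xi+R+C\|^2+2(R+C,\Theta)=\|G+R+C\|^2-\|G\|^2+\|\Xi\|^2.$$

This function is convex, and it is nonnegative because $(R,\Theta)\ge0$ and $(C,\Theta)\ge0$. Put $J_m=J(R^{(m)},C^{(m)})$ and

$$M=\min_{R\in D_r,\ C\in D_c}\{J(R,C)+\|C\|^2/\tau\}.$$

By coercivity the minimum is attained, say at $(R^\circ,C^\circ)$. Let $J^\circ=J(R^\circ,C^\circ)$.

*Comparison of the iterates with $M$.* We begin by proving

$$\|\tilde G^{(n)}-\Theta\|^2+2(R^{(n)},\Theta)\le J_n\le M,\qquad \|C^{(n)}\|^2\le4\tau M.\tag{3.1}$$

The first inequality is immediate. The others come from the argument of Beck and Teboulle (2009) and Chambolle and Pock (2015), applied at the minimizer of a penalized problem. Comparing an iteration with a penalized problem is a familiar device in work on early stopping (cf. Suggala, Prasad and Ravikumar (2018)).

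Fix $R\in D_r$ and $C\in D_c$, and write $X=\hat G^{(m)}$, $Y=\tilde G^{(m)}$ and $W=G+R+C$. By (2.2), $(X,R-R^{(m)})\ge0$ and $(Y,C-C^{(m)})\ge0$. Adding these and using $Y-X=C^{(m)}-B^{(m)}$, we get

$$\begin{aligned}0&\le2(X,W-Y)+2(C^{(m)}-B^{(m)},C-C^{(m)})\\&=\|W\|^2-\|Y\|^2-\|X-W\|^2+\|C-B^{(m)}\|^2-\|C-C^{(m)}\|^2.\end{aligned}$$

Hence

$$J_m-J(R,C)\le\|C-B^{(m)}\|^2-\|C-C^{(m)}\|^2.\tag{3.2}$$

For the original algorithm, the choice $(R,C)=(R^{(m-1)},C^{(m-1)})$ shows that $J_m$ is nonincreasing. Summing (3.2) at $(R^\circ,C^\circ)$ over $m\le n$ then gives

$$nJ_n+\|C^\circ-C^{(n)}\|^2\le nJ^\circ+\|C^\circ\|^2=\tau M.$$

For the accelerated algorithm, put $H_0=0$ and $H_m=t_mC^{(m)}-(t_m-1)C^{(m-1)}$. Step 3 says that $t_mB^{(m)}-(t_m-1)C^{(m-1)}=H_{m-1}$. Apply (3.2) at

$$(1-t_m^{-1})(R^{(m-1)},C^{(m-1)})+t_m^{-1}(R^\circ,C^\circ),$$

where $R^{(0)}=0$, and multiply by $t_m^2$. By convexity,

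$$t_m^2(J_m-J^\circ)+\|C^\circ-H_m\|^2\le t_{m-1}^2(J_{m-1}-J^\circ)+\|C^\circ-H_{m-1}\|^2.$$

Thus $t_m^2J_m+\|C^\circ-H_m\|^2\le t_m^2J^\circ+\|C^\circ\|^2\le\tau M$ for $m\le n$. Also $C^{(n)}$ is a convex combination of $H_1,\dots,H_n$.

In both cases, therefore, $J_n\le M$ and $\|C^\circ-C^{(n)}\|^2\le\tau M$. Since $\|C^\circ\|^2\le\tau M$, (3.1) follows.

*A formula for $M$.* Put $F=G+R^\circ+C^\circ$. The conditions for a minimum over the two cones are

$$F\in K_r,\quad (R^\circ,F)=0,\quad F+C^\circ/\tau\in K_c,\quad (C^\circ,F+C^\circ/\tau)=0.$$

By (2.2), $F+C^\circ/\tau=P_cF$, so $y=\|C^\circ\|/\tau$ is the distance from $F$ to $K_c$. The same conditions give $\|F\|^2+\tau y^2=(G,F)$, and this common value also equals $2(G,F)-\|F\|^2-\tau y^2$. With $x=\|F-\Theta\|$ we obtain

$$M=\|\Xi\|^2-\|G-F\|^2-\tau y^2=2(\Xi,F-\Theta)-x^2-\tau y^2.\tag{3.3}$$

Let $\bar F$ be obtained by smoothing the columns of $F$ with *unit* weights. One dimensional isotonic regression with fixed weights preserves entrywise inequalities, so the rows of $\bar F$ are still nondecreasing. Thus $\bar F\in K$, and $\bar F$ has the same unweighted column sums as $F$. Moreover,

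$$\|F-\bar F\|^2\le\kappa|F-\bar F|^2\le\kappa|F-P_cF|^2\le\kappa y^2.$$

Since $(\tilde G^{(n)},G^*)\ge(G,G^*)=\|G^*\|^2$, it follows from (3.1), (3.3) and (2.1) that

$$\begin{aligned}\|\tilde G^{(n)}-G^*\|^2&\le\|\tilde G^{(n)}\|^2-\|G^*\|^2\le\|G-G^*\|^2-\|G-F\|^2-\tau y^2\\&\le2(G-G^*,F-\bar F)-\tau y^2\le\kappa\|G-G^*\|^2/\tau.\end{aligned}\tag{3.4}$$

As $\|G-G^*\|\le\|\Xi\|$, this proves the first assertion of (i).

*Splitting the noise.* Let $I$ be an interval in one row, let $\varepsilon_i=w_{ij}\xi_{ij}$ for $i\in I$, and let $\eta>0$. We claim that $\varepsilon=p+q$, where $q$ has sum zero, all partial sums of $q$ are at most $\eta$ in absolute value, and

$$E|p|^2\lesssim1+|I|/\eta^2.\tag{3.5}$$

We threshold a Haar expansion, in the manner of Donoho and Johnstone (1994). Bisect $I$ repeatedly, as evenly as possible. To each resulting interval $Q$ with at least two points, including $I$, attach a unit vector which is supported on $Q$, is constant on each of its two parts, and has sum zero. These vectors and the constant unit vector form an orthonormal basis. Let $\alpha_Q$ be the coefficient of $\varepsilon$ at $Q$, and put $\ell_0=(\eta/16)^2$. Let $q$ consist of the terms with

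$$|Q|\le\ell_0\quad\text{and}\quad|\alpha_Q|\le(\ell_0/|Q|)^{1/3}.$$

The partial sums of the vector attached to $Q$ vanish outside $Q$ and are at most $|Q|^{1/2}$ in absolute value. The intervals containing a given point are nested, and each has at most $2/3$ of the length of the preceding one. So the partial sums of $q$ are bounded by $\ell_0^{1/2}\sum_{r\ge0}(2/3)^{r/6}\le\eta$.

For any $u>0$, at most $2|I|/u$ of the intervals have length in $(u,2u]$. Hence the constant term and the intervals longer than $\ell_0$ contribute $\lesssim1+|I|/\ell_0$ to $E|p|^2$. By (2.5), any other interval contributes $\lesssim(|Q|/\ell_0)^{4/3}$. The total of these contributions is $\lesssim\sum_{r\ge0}(2^r|I|/\ell_0)2^{-4r/3}\lesssim|I|/\ell_0$. This proves (3.5).

*An upper bound for $M$.* Choose numbers $h_0,\dots,h_a\ge0$ with $h_0=h_a=0$, and a partition of $\{1,\dots,a\}$ into intervals $I$. Put $z_i=h_{i-1}-h_i$ and

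$$\Pi=\sum_I\Big(1+\frac{|I|}{\min_{i\in I}h_i^2}\Big),\qquad T(U)=\sum_j\sum_{i<a}h_i(u_{i+1,j}-u_{ij})=\sum_{i,j}z_iu_{ij},$$

where an interval with one point contributes just $1$ to $\Pi$.

Apply (3.5) to each interval in each row, taking $q=0$ on single points. We obtain $w_{ij}\xi_{ij}=p_{ij}+q_{ij}$ with $E|p|^2\lesssim b\Pi$ and $|\sum_{i'\le i}q_{i'j}|\le h_i$. Summation by parts gives $|\sum q_{ij}u_{ij}|\le T(U)$ for $U\in K_r$. Both $F$ and $\bar F$ lie in $K_r$, and $T$ depends only on unweighted column sums. Therefore

$$(\Xi,F-\bar F)\le\sqrt\kappa\,|p|\,y+2T(F)\le\sqrt\kappa\,|p|\,y+2T(\Theta)+2\sqrt b\,|z|\,x.$$

Since $\bar F\in K$, we also have $(\Xi,\bar F)\le\omega(\|\Theta\|+x+\sqrt\kappa\,y)$. Inserting these bounds in (3.3) and maximizing over $x$ and $y$ yields

$$M\le2\omega\|\Theta\|-2(\Xi,\Theta)+4T(\Theta)+(\omega+2\sqrt b\,|z|)^2+\kappa(\omega+|p|)^2/\tau.$$

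By (2.6),

$$EM\lesssim L^8+L^4\|\Theta\|+T(\Theta)+b|z|^2+b\Pi/\tau.\tag{3.6}$$

*A lower bound for the row increments.* Let $\varphi_{ij}$ correspond to $R^{(n)}$ as in (2.3), and put $\varphi_i=\sum_j\varphi_{ij}$. Since $\Xi+R^{(n)}=\tilde G^{(n)}-\Theta-C^{(n)}$ and $\tau\ge1$, (3.1) gives

$$\|\Xi+R^{(n)}\|\le3\sqrt{\tau M}.\tag{3.7}$$

Let $\mathcal I$ be a fixed family of disjoint intervals in $\{1,\dots,a\}$, each with at least two points. Let $\nu$ be $b$ times their number. For $I=\{i_0,\dots,i_0+\ell-1\}$ in $\mathcal I$, let $\psi_{I,j}$ be the table with entries $\sqrt{2/\ell}\,\sin(\pi(i-i_0)/\ell)$ at the points $(i,j)$, $i\in I$, and zero elsewhere. Then $|\psi_{I,j}|=1$. Its increment from $i$ to $i+1$ vanishes for $i\notin I$ and is at most $5\ell^{-3/2}$ in absolute value for $i\in I$. Put

$$\Psi=\sum_{I,j}\operatorname{sign}\{(\Xi,\psi_{I,j})\}\,\psi_{I,j},\qquad S=(\Xi,\Psi)=\sum_{I,j}|(\Xi,\psi_{I,j})|.$$

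The $\nu$ terms of $S$ are independent, so (2.5) gives $ES\ge2c_0\nu$ and $\operatorname{Var}S\lesssim\nu$. Also $\|\Psi\|^2\le\kappa\nu$. Write $S=(\Xi+R^{(n)},\Psi)-(R^{(n)},\Psi)$, and use (3.7), (2.3) and the nonnegativity of the $\varphi_{ij}$. We find

$$S\le3\sqrt{\kappa\nu\tau M}+5\sum_{I\in\mathcal I}|I|^{-3/2}\sum_{i\in I}\varphi_i.\tag{3.8}$$

*Completion of (i).* Now let $\Theta=0$ and $\tau\le a^2$. Put $k=\sqrt\tau$, $\Lambda=\log(ea/k)$ and $d_i=\min(i,a-i)$, and take

$$h_i=\min\{d_i/k,\ \sqrt{d_i/k}\,\}.$$

Then $z_i^2\lesssim1/(k\max(k,d_i))$, so $|z|^2\lesssim\Lambda/k$. Make each point with $d_i\le k$ an interval by itself. Divide the other points into maximal runs on which $2^rk<d_i\le2^{r+1}k$ for some integer $r\ge0$. There are $\lesssim\Lambda$ runs, and a run with index $r$ has length $\lesssim2^rk$ and has $h_i^2\ge2^r$. Thus $\Pi\lesssim k\Lambda$, and (3.6) gives

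$$EM\lesssim L^8+b\Lambda/k=L^8+\sigma^2.\tag{3.9}$$

By (3.4) and (3.1), $\|\tilde G^{(n)}-G^*\|^2\le\|\tilde G^{(n)}\|^2\le M$. This completes the proof of (i).

*Proof of (ii).* Let $\lambda\ge1$ be a constant to be chosen, and put $\mu=\lceil\lambda k\rceil$. Let $\rho$ be the largest integer with $2^{\rho+1}\mu\le a$. If $A$ is large in terms of $\lambda$, then $\rho\ge\log_2(a/(2\lambda k))-2\ge\Lambda$. For $r=1,\dots,\rho$, divide the range $2^r\mu<i\le2^{r+1}\mu$ into $\mu$ intervals of length $2^r$, and let $\mathcal I$ consist of all these intervals. Then

$$\nu=b\mu\rho\ge\lambda\tau\sigma^2.$$

Put $u_i=2^{-3r/2}$ on the $r$th range and $u_i=0$ elsewhere, and define the fixed table $V$ by $v_{ij}=-\sum_{i'\ge i}u_{i'}$. In absolute value its entries are $\lesssim\mu$ for $i\le2\mu$, are $\lesssim\mu2^{-r/2}$ on the $r$th range, and are zero beyond the last range. Hence

$$\|V\|^2\lesssim b\mu^3\rho=\mu^2\nu.$$

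By (2.3), the double sum in (3.8) equals $(R^{(n)},V)$. Since $V$ is constant on columns, $(C^{(n)},V)=0$. So the double sum equals $(\tilde G^{(n)}-\Xi,V)$.

We now use Markov's and Chebyshev's inequalities, together with (2.6), (3.9) and $\nu\ge\sigma^2\ge AL^8$. There is a constant $A_1=A_1(\kappa,\delta)$ such that, for large $A$, with probability at least $1-\delta$,

$$S\ge c_0\nu,\qquad M\le A_1\sigma^2,\qquad |(\Xi,V)|\le A_1\|V\|,\qquad\|G^*\|=\omega\le A_1L^4.$$

Choose $\lambda$ so that $3\sqrt{\kappa A_1/\lambda}\le c_0/2$. On this event (3.8) gives $(\tilde G^{(n)}-\Xi,V)\ge c_0\nu/10$. Since $\nu/\|V\|\gtrsim\sqrt{b\rho/\mu}\gtrsim\sigma/\sqrt\lambda$, there is a $c=c(\kappa)>0$ with

$$\|\tilde G^{(n)}-G^*\|\ge\frac{(\tilde G^{(n)}-G^*,V)}{\|V\|}\ge\frac{c\,\sigma}{\sqrt\lambda}-A_1-A_1L^4.\tag{3.10}$$

For sufficiently large $A$ the right side is at least $\sigma/\sqrt A$. ∎

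**Corollary 3.2.** *Under the assumptions of Theorem 3.1, let $a=b\to\infty$ and let $n$ depend on $N$. Then, in probability,*

$$\frac{\|\tilde G^{(n)}-G^*\|}{\|G^*\|}\longrightarrow\begin{cases}\infty&\text{if }\tau\le N/L^{17},\\ 0&\text{if }\tau/N\to\infty.\end{cases}$$

**Proof.** Let $\mathbf 1$ be the table of ones. Since $\pm\mathbf 1\in K$, we have $\|G^*\|\ge|(\Xi,\mathbf 1)|/\|\mathbf 1\|$. By Lyapunov's central limit theorem, $\|G^*\|$ is therefore bounded away from zero in probability. The second case now follows from part (i). In the first case $\sigma^2\ge a/\sqrt\tau\ge L^{17/2}$, so part (ii) applies for every $\delta$ once $N$ is large, while $E\|G^*\|^2\lesssim L^8$. ∎

The same inequalities determine how well the iterates estimate a mean which is not constant. Keeping the distribution of $\Xi$ fixed, define

$$\mathcal R_n=\sup\{N^{-1}E\|\tilde G^{(n)}-\Theta\|^2:\ \Theta\in K,\ 0\le\theta_{ij}\le1\}.$$

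**Theorem 3.3.** *Assume $1\le w_{ij}\le\kappa$, (2.4), and $a=b$. For every $n$,*

$$\mathcal R_n\lesssim(N\tau)^{-1/3}+N^{-1/2}L^4.$$

*There is a constant $A=A(\kappa)$ such that, if $\tau\le\sqrt N/(AL^{12})$, then*

$$\mathcal R_n\gtrsim(N\tau)^{-1/3}.$$

**Proof.** Here $\|\Theta\|\lesssim a$, so the first two terms of (3.6) are $\lesssim aL^4$.

For the upper bound put $\eta=(a/\tau)^{1/3}$ and $h_i=\min(\eta,d_i)$. Then $T(\Theta)\le a\eta$ and $|z|^2\le2\eta$. Use single points where $d_i<\eta$, and one interval for the rest. This gives $\Pi\lesssim1+\eta+a/\eta^2\lesssim1+\tau\eta$. Hence

$$EM\lesssim a\eta+aL^4,\tag{3.11}$$

and the upper bound follows from (3.1), since $a\eta/N=(N\tau)^{-1/3}$.

For the lower bound we take $\Theta$ to be a staircase. We show that $E\varphi_i$ is, on average, much larger between its jumps than at them. Let $\lambda\ge1$ be a large constant to be chosen; the implied constants below do not depend on it. Put

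$$\eta=\Big(\frac a{\lambda^2\tau}\Big)^{1/3},\qquad s=\lceil\lambda^2\sqrt{a\eta}\,\rceil,\qquad\theta_{ij}=\frac sa\Big\lfloor\frac{i-1}s\Big\rfloor.$$

We have $\eta^3\le a$ and $a\ge A\tau L^{12}$. If $A$ is large in terms of $\lambda$, it follows that $\eta\ge L^4$, $s\le a$ and $(\lambda\eta)^2\le a/2$.

Let $e_i$ be the distance from $i$ to the set consisting of $a$ and the multiples of $s$ in $[0,a]$. Take

$$h_i=\min(\eta,d_i)+\lambda\eta\min(1,\lambda^2e_i/s).$$

At the jumps of $\Theta$ we have $h_i\le\eta$, so $T(\Theta)\le a\eta$. The second term of $h_i$ has increments of size at most $\lambda^3\eta/s$ and total variation $\lesssim\lambda\eta a/s$. Thus

$$|z|^2\lesssim\eta+\lambda^4\eta^2a/s^2\lesssim\eta.$$

Again use single points where $d_i<\eta$. Divide the other points into maximal runs with $e_i<s/\lambda^2$ and maximal runs with $e_i\ge s/\lambda^2$. There are $\lesssim a/s$ runs. Those of the first kind have total length $\lesssim a/\lambda^2$ and have $h_i\ge\eta$. On those of the second kind $h_i\ge\lambda\eta$. Therefore

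$$\Pi\lesssim\eta+\frac as+\frac a{(\lambda\eta)^2}\lesssim\tau\eta,$$

where we used $a=\lambda^2\tau\eta^3$ and $s\ge\lambda^2\eta^2$. By (3.6),

$$EM\lesssim a\eta,\qquad\tau EM\lesssim a^2/(\lambda\eta)^2.\tag{3.12}$$

Put $\ell=\lfloor c_1(\lambda\eta)^2\rfloor$, where $c_1=c_1(\kappa)\le1$ is small, and take $\lambda$ large enough that $\ell\ge2$. Let $\mathcal I$ consist of $\lfloor a/(2\ell)\rfloor$ disjoint intervals of length $\ell$ in $[1,a/2]$. Then $\nu\ge a^2/(4\ell)$. By (3.12), we can choose $c_1$ so that $3\sqrt{\kappa\nu\tau EM}\le c_0\nu$. Taking expectations in (3.8), we obtain

$$\sum_{i\le a/2}E\varphi_i\ge c_0\nu\ell^{3/2}/5\gtrsim\lambda a^2\eta.\tag{3.13}$$

On the other hand, (2.3) and (3.1) give $(s/a)\sum_r\varphi_{rs}=(R^{(n)},\Theta)\le M/2$, where $rs$ runs over the multiples of $s$ in $[0,a]$. Hence

$$s\sum_rE\varphi_{rs}\lesssim a^2\eta.\tag{3.14}$$

The $\lfloor a/s\rfloor$ complete steps of the staircase cover $[1,a/2]$. By (3.13) and (3.14), we can fix $\lambda=\lambda(\kappa)$ so large that

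$$\sum_{r=0}^{\lfloor a/s\rfloor-1}\ \sum_{i=rs+1}^{(r+1)s}(E\varphi_i-E\varphi_{rs})\ge a^2\eta.\tag{3.15}$$

Let $\Delta=E\tilde G^{(n)}-\Theta=ER^{(n)}+EC^{(n)}$. The columns of $C^{(n)}$ have weighted sum zero, so

$$E\varphi_i-E\varphi_{i-1}=-\sum_jw_{ij}\Delta_{ij}.$$

The left side of (3.15) is therefore at most $s\sum_{i,j}w_{ij}|\Delta_{ij}|\le\sqrt\kappa\,sa\|\Delta\|$. We conclude that

$$\mathcal R_n\ge\frac{\|\Delta\|^2}N\ge\frac{\eta^2}{\kappa s^2}\gtrsim\frac\eta{\lambda^4a}=\lambda^{-14/3}(N\tau)^{-1/3}.\qquad∎$$

## 4. OTHER POINTS.

The meaning given to accuracy matters. By (3.4), a fixed absolute tolerance for the root mean square error is met after a number of cycles which does not depend on $N$, and in that sense the cost is linear. On a large table, however, the least squares fit is far more precise than any fixed tolerance. Corollary 3.2 and Theorem 3.3 give the cost of matching that precision.

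The error of an early iterate is systematic. By (3.10), a constant fraction of it lies along a fixed table $V$ which is nondecreasing along the rows and constant on the columns. An iterate computed from pure noise thus suggests that the first variable has an effect.

A bias of this kind is present for every mean. Let $a=b$, let $\Theta\in K$ have entries in $[0,1]$, and let $\tau\le\sqrt N/(AL^{12})$ with $A$ large. By (3.11), the derivation of (3.13) applies with $\lambda=1$. For the linear contrast $U$ with $u_{ij}=i$ it gives

$$E(\tilde G^{(n)}-\Theta,U)=\sum_iE\varphi_i\gtrsim N(\sqrt N/\tau)^{1/3}.$$

The same contrast computed from the raw data is unbiased and has standard deviation $\lesssim N$. For the bias of a single one dimensional smoothing, see Dai, Song, Barber and Raskutti (2020).

One might hope to cancel the false trend by averaging $\tilde G^{(n)}$ with the iterate $G'$ obtained by beginning with the columns. For $n=1$ this is the estimate of Kolen and Whitney (1978). However, $G'$ also has the form $G+R+C$ with $R\in D_r$ and $C\in D_c$, and $V\in K$, so $(G'-G,V)\ge0$. Thus (3.10) holds for the average with $c/2$ in place of $c$, and Theorem 3.1(ii) applies to it as well.

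The powers of $L$ in our results come from (2.6), and we have not tried to make them sharp. The lower bounds concern the two iterations of Section 3, and we make no claim about other ways of combining row and column smoothings. Tables with empty cells are excluded by the assumption on the weights. The proof of (3.1) uses the fact that there are only two cones, so the corresponding questions for three or more variables are left open.
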